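# How Many Iterations Does Frequent Directions Need? Near-Tight Bounds for Deterministic Sketches That Are Linear Between Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequent Directions (FD) and Liao's Generalized Frequent Directions (GFD) sketch an $n\times d$ matrix $A$ in $O(ld)$ memory. They stop for an SVD at least once every $l$ rows. We ask how far this count of $n/l$ iterations can be lowered.

We study deterministic one-pass algorithms, in exact real arithmetic, that are given a bound $\Lambda\ge\|A\|_F^2$. Between iterations they only add linear and quadratic functions of the rows into $O(ld)$ registers, and a counter triggers the next iteration.

We construct such an algorithm with covariance error $\Lambda/l$ and $O(l\log\log d)$ iterations, independent of $n$. Given also a positive lower bound on the optimal rank-$k$ error, it attains the relative error bound of FD with $l$ times logarithmically many iterations.

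Conversely, when $d$ is at least a constant multiple of $l$ and the stream is long, every algorithm of this kind with $T$ iterations has worst-case error $\Omega(\Lambda/\sqrt{Tl\log d})$. This is tight up to logarithmic factors in $d$ for every $T\le l$. In particular, FD accuracy requires $\Omega(l/\log d)$ iterations in this model.

**Keywords:** Frequent Directions, SVD, Linear Sketches, Adaptivity, Lower Bounds

## 1. INTRODUCTION

A matrix $A$ of size $n$ by $d$ arrives one row at a time, and we want a sketch $B$ with $O(l)$ rows, where $l\le d$. FD [2, 3] provides two kinds of guarantee.

1. **Additive error:** $\|A^TA-B^TB\|_2\le\|A\|_F^2/l$.
2. **Relative error:** for $k<l$,
$$\|A-\pi_{B_k}(A)\|_F^2\le\Big(1+\frac{k}{l-k}\Big)\|A-A_k\|_F^2 .$$
Here $A_k$ is the best rank-$k$ approximation of $A$, and $\pi_{B_k}$ projects onto the top $k$ right singular vectors of $B$.

Liao [1] measures a sketching algorithm by its number of *iterations*, the moments at which it stops to compute an SVD. A main result of [1] is that both kinds of guarantee are available with $O(n/l)$ iterations for a large family of weighted shrinkage rules.

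No choice of weights can go further, because a buffer of raw rows is full after $l$ of them. However, the buffer could hold sums over many rows instead. We determine, up to logarithmic factors, how many iterations are needed once this is allowed.

### 1.1 Summary of the contributions

All results concern the deterministic *iterative sketches* of Section 2.2, with $O(ld)$ registers and a known bound $\Lambda\ge\|A\|_F^2$.

1. **Additive error (Theorem 1).** Error $\Lambda/l$ is achievable with $O(l\log\log d)$ iterations. An iteration costs $O(dl^2)$ operations, as in GFD, and a row costs $O(dl)$.
2. **Relative error (Theorem 2).** If we also know a number $0<\eta\le\|A-A_k\|_F^2$, the relative bound above is achievable with $O\big(l\,(\log\log d+\log\frac{2l\Lambda}{\eta})\log\frac{2\Lambda}{\eta}\big)$ iterations.
3. **Lower bound (Theorem 3).** For $d\ge Cl$ and long streams, $T$ iterations force error $\Omega(\Lambda/\sqrt{Tl\log d})$. This holds even if the iterations have unlimited time and memory.
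4. **Tightness (Theorem 4).** For every $T\le l$, error $O(\Lambda\sqrt{\log\log d}/\sqrt{Tl})$ is achievable. We make no efficiency claim for this last algorithm.

### 1.2 Why about $l$ iterations?

The algorithm comes from the following steps.

- If we knew $O(l)$ good test vectors $\Omega$, accumulating $A^TA\Omega$ would be enough. No fixed $\Omega$ is good for all inputs.
- We can afford the exact covariance of each block of $O(l)$ columns.
- Keeping only the heavy directions of each block lowers the dimension. Repeating this in a tree leaves $O(l)$ directions, which serve as $\Omega$.
- The tree is out of date between iterations, so new heavy directions are noticed late.
- At each level, the directions noticed at different iterations are orthogonal. The losses caused by lateness therefore do not accumulate in spectral norm.

For the lower bound, the adversary places one heavy direction between each pair of iterations and tilts it by about $1/\sqrt l$ toward a hidden vector $x$. The tilt can be concealed from the registers exactly, so the algorithm never learns $x$. The $T$ tilts then add up like a random walk.

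### 1.3 Background

Several ingredients come from earlier work.

- Admitting a direction when its residual variance crosses a threshold is the rule of online PCA [9, 10].
- Compressing blocks along a tree is the idea of hierarchical SVD [11].
- The log-determinant potential in Lemma 3 is standard in online regression and row sampling [12].
- Hiding information in the tilt of a heavy direction appears in the space lower bounds of [13, 14].
- Bounding a quadratic Gaussian matrix by decoupling and two Khintchine inequalities is a known technique; see [16].

The case $T=1$ is closely related to Gelfand numbers of Schatten classes [7, 8], and we use one such estimate in Theorem 4. We know of no earlier tradeoff between iterations and error for deterministic covariance sketches. The space lower bounds of [3, 13] do not constrain the number of iterations.

## 2. ITERATIVE SKETCHES AND OUR ALGORITHM

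### 2.1 Previous algorithms

**FD and its deterministic variants [1–4].** These fill a buffer with rows, take an SVD and shrink the singular values.

*Advantages:* the additive and relative bounds hold on every input.

*Disadvantages:* they take $\Omega(n/l)$ iterations.

**Randomized compression [5, 6].** Teng and Chu [5] hash many rows into the buffer before each FD iteration. A Nyström sketch with Gaussian test vectors has expected covariance error $O(\|A\|_F^2/l)$ after a single iteration [6].

*Advantages:* few iterations.

*Disadvantages:* the guarantees are probabilistic and need an input that is independent of the random choices. The Nyström example also shows that our lower bound must assume determinism.

### 2.2 The model

An **iterative sketch with $s$ registers** is a deterministic algorithm that cuts the stream into *epochs*. At the start of an epoch it chooses, as a function of everything it has been told so far:

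- symmetric matrices $Q_1,\dots,Q_s$ and vectors $q_{r,t}\in\mathbb R^d$, for $r\le s$ and $t\ge1$;
- a counter matrix $K\succeq0$, a threshold $\mu>0$, and a row limit $t_{\max}\le\infty$.

Number the rows of the epoch $a_1,a_2,\dots$. The epoch ends at the first $t$ such that $\sum_{i\le t}a_i^TKa_i\ge\mu$, or $t=t_{\max}$, or $a_t$ is the last row of $A$. We call $a_t$ the *closing row*.

The algorithm is then told $t$, the row $a_t$, and the register values
$$\sum_{i<t}\big(a_i^TQ_ra_i+q_{r,i}^Ta_i\big),\qquad r=1,\dots,s .$$
It then performs one **iteration**, which may be any computation. At the end it outputs an estimate of $A^TA$.

GFD is a special case, for every choice of weights. Take $K=0$, let $t_{\max}$ be the number of empty rows of $B$, and use the linear terms to copy the rows into at most $ld$ registers. Fixed row-mixing schemes and linear measurements of the covariance are also special cases.

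### 2.3 Our algorithm

**The column tree.** The tree has a *budget* $m>0$ and an integer *width* $p$. Set $d_0=d$, and for $i=0,1,\dots$ let
$$g_i=2^{\lceil(5/4)^i\rceil},\qquad b_i=2g_i4^ip .$$

- If $d_i>b_i$, put $c_i=\lceil d_i/b_i\rceil$ and $p_i=4^ip$.
- At the first $i$ with $d_i\le b_i$, put $c_i=1$, $p_i=p$ and $h=i+1$. This is the last level.

In both cases let $d_{i+1}=c_ip_i$ and $\tau_i=m/d_{i+1}$.

Thus $d_h=p$, and $d_{i+1}\le d_i/g_i$ for $i<h-1$. Hence
$$1\le d_i\le 16\,d\,2^{-4(5/4)^i}\qquad(i<h),\tag{1}$$
which gives $h=O(\log\log d)$. We assume $d\ge4$ throughout.

The tree maintains subspaces $\mathbb R^d=H_0\supseteq H_1\supseteq\dots\supseteq H_h$. Each has an ordered orthonormal basis, to which vectors are only ever appended. Initially $H_1=\dots=H_h=\{0\}$.

For $i<h$, cut the basis of $H_i$ into consecutive runs of $b_i$ vectors. The span of a run is a *block* of level $i$. The last block may be incomplete and may grow later. Every basis vector of $H_{i+1}$ will lie in a single block of level $i$.

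The *open part* of a block is its subspace orthogonal to $H_{i+1}$. At any time, $\mathbb R^d$ is the orthogonal sum of $H_h$ and all the open parts. Each block also stores a matrix $G$, initially zero.

**Algorithm 1: One epoch in a block of level $i$**

1. During the epoch, accumulate $N=\sum zz^T$, where $z$ ranges over the projections of the fed vectors onto the open part.
2. At the iteration, split $N=N^{\rm hi}+N^{\rm lo}$ into its spectral parts with eigenvalues $>\tau_i$ and $\le\tau_i$.
3. Set $G\leftarrow G+N^{\rm lo}$.
4. Append to the basis of $H_{i+1}$ as few vectors of the block as are needed for $H_{i+1}$ to contain both the range of $N^{\rm hi}$ and all eigenvectors of $G$ with eigenvalue $>\tau_i$.

**The main algorithm.** Fix $p=608\,l$ and start with $B=0$. Theorems 1 and 2 specify $m$ and $\mu$.

**Algorithm 2: One epoch of Lazy Frequent Directions**

1. Let $W$ be the projector onto the row space of $B$. Let the columns of $\Omega$ be an orthonormal basis of the sum of that row space and $H_h$. Use the counter $K=I-W$, the threshold $\mu$, and no row limit.
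2. For each non-closing row $a$, feed $(I-W)a$ to the tree. Also accumulate $M\Omega$, where $M=\sum aa^T$ over these rows.
3. At the iteration, form $D=\big((\Omega^TM\Omega)^+\big)^{1/2}\,\Omega^TM$.
4. Stack $B$, $D$ and the closing row, and take the SVD. Subtract $\delta=\sigma_{2l}^2$ from every squared singular value, stopping at zero. Take $\delta=0$ if there are fewer than $2l$ singular values. The result is the new $B$, with fewer than $2l$ nonzero rows.
5. Update the tree.

Step 4 is an ordinary FD iteration. What changes is that the buffer holds a summary $D$ of an arbitrarily long epoch.

## 3. ANALYSES

### 3.1 Notations

- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$.
- $A_j$ is the matrix of non-closing rows of epoch $j$, and $M_j=A_j^TA_j$.
- $Y_j$ is the matrix whose rows are fed to the tree in epoch $j$.
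- $P_j$ is the projector onto $H_h$ during epoch $j$.
- $F_j$ is the projector onto the sum, over all blocks, of the ranges of $N^{\rm hi}$ in epoch $j$.
- $E_j=I-P_j-F_j$, which is also an orthogonal projector.

### 3.2 Three lemmas for the upper bounds

**Lemma 1 Motivation:** We first check that the tree never outgrows its planned dimensions.

**Lemma 1:** *If $\sum_j\|Y_j\|_F^2\le m$, then every block of level $i$ has $\|G\|\le2\tau_i$, and $\dim H_{i+1}\le d_{i+1}$.*

**Proof:** Fix a block. Let $J$ be the span of the eigenvectors of $G$ with eigenvalue $>\tau_i$ at the start of an epoch. Then $J\subseteq H_{i+1}$, so $J$ is orthogonal to the open part, and $N^{\rm lo}$ vanishes on $J$.

Therefore $G+N^{\rm lo}$ agrees with $G$ on $J$ and has norm at most $2\tau_i$ on $J^\perp$. By induction, $\|G\|\le2\tau_i$ always holds and $J$ only grows.

It follows that the block's contribution to $H_{i+1}$ is spanned by the current $J$ and the ranges of all past matrices $N^{\rm hi}$. Its dimension is at most
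$$\frac{\operatorname{tr}G+\sum_j\operatorname{tr}N_j^{\rm hi}}{\tau_i}=\frac{\sum_j\operatorname{tr}N_j}{\tau_i}.$$
The blocks of a level are orthogonal. Summing over them gives $\dim H_{i+1}\le m/\tau_i=d_{i+1}$. □

**Lemma 2 Motivation:** The tree loses two things: directions noticed late, described by $F_j$, and directions below the threshold, described by $E_j$. We bound them separately.

**Lemma 2:** *If $\sum_j\|Y_j\|_F^2\le m$, then*
$$\sum_jF_j\preceq hI,\qquad\sum_jE_jY_j^TY_jE_j\preceq\frac{18m}{p}I.\tag{2}$$
*If in addition $\|Y_j\|_F^2\le m/(ph)$ for all $j$, then*
$$\sum_j(I-P_j)Y_j^TY_j(I-P_j)\preceq\frac{38m}{p}I.\tag{3}$$

**Proof:** Fix a level $i$. The range of each $N^{\rm hi}$ is placed in $H_{i+1}$, and all later open parts of that level are orthogonal to $H_{i+1}$. So the ranges arising at level $i$, over all blocks and epochs, are mutually orthogonal. Their projectors sum to at most $I$. Adding over the $h$ levels proves the first inequality.

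Write $E_j=\sum_\beta E_{j,\beta}$, where $E_{j,\beta}$ projects onto the open part of block $\beta$ with the range of $N^{\rm hi}$ removed. Then $E_{j,\beta}Y_j^TY_jE_{j,\beta}$ is the matrix $N^{\rm lo}$ of that block and epoch.

Let $x$ be a unit vector, and let $x_\beta$ be its projection onto the final block $\beta$. For a block of level $i$, Lemma 1 gives
$$\sum_j\|Y_jE_{j,\beta}x\|^2=x^TG_\beta x\le2\tau_i\|x_\beta\|^2 .$$
Level $i$ has at most $c_i$ blocks, and they are orthogonal, so $\sum_\beta\|x_\beta\|\le\sqrt{c_i}$ on that level. By the triangle inequality,
$$\Big(\sum_j\|Y_jE_jx\|^2\Big)^{1/2}\le\sum_{i<h}\sqrt{2\tau_ic_i}=\sum_{i<h}\sqrt{\frac{2m}{p_i}}\le3\sqrt{\frac{2m}{p}} .$$
This proves (2).

Finally, $I-P_j=E_j+F_j$, so
$$\sum_j\|Y_j(I-P_j)x\|^2\le\frac{36m}{p}+\frac{2m}{ph}\sum_j\|F_jx\|^2\le\frac{38m}{p}.\qquad\square$$

**Lemma 3 Motivation:** Next we compare the sketch before and after an iteration. Let $C_j=B^TB$ after iteration $j$. Let $M_j'$ be the covariance of the whole epoch, including its closing row. The *loss* is $L_j=C_{j-1}+M_j'-C_j$.

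**Lemma 3:** *In Algorithm 2,*
$$0\preceq L_j\preceq\delta_jI+(I-P_j)Y_j^TY_j(I-P_j),\qquad\operatorname{tr}L_j\ge2l\delta_j.\tag{4}$$
*If $\|A\|_F^2\le\Lambda$ and $\nu$ consecutive epochs all reach the same threshold $\mu$, then over those epochs*
$$\sum_j\operatorname{tr}L_j\ge\mu\big(\nu\ln2-2l\ln(1+\Lambda/\mu)\big).\tag{5}$$

**Proof:** Let $\Pi$ project onto the column space of $A_j\Omega$. Then $D^TD=A_j^T\Pi A_j$. Put
$$R=Y_j(I-P_j)=A_j(I-W)(I-P_j).$$
We have $A_j-R=A_j(W+P_j-WP_j)$, and the columns of $W+P_j-WP_j$ lie in the range of $\Omega$. Hence $(I-\Pi)A_j=(I-\Pi)R$, and
$$0\preceq M_j-D^TD=R^T(I-\Pi)R\preceq R^TR .$$
Step 4 removes a further positive semidefinite matrix with norm at most $\delta_j$ and trace at least $2l\delta_j$. This proves (4).

For (5), let $\Phi(C)=\ln\det(I+C/\mu)$. We use the inequalities
$$\ln(1+\operatorname{tr}X)\le\ln\det(I+X)\le\operatorname{tr}X\qquad(X\succeq0).$$
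Since $(\mu I+C_{j-1})^{-1}\succeq(I-W)/\mu$ and the counter reached $\mu$,
$$\Phi(C_{j-1}+M_j')-\Phi(C_{j-1})\ge\ln\big(1+\langle I-W,M_j'\rangle/\mu\big)\ge\ln2 .$$
On the other hand,
$$\Phi(C_j+L_j)-\Phi(C_j)\le\operatorname{tr}\big((\mu I+C_j)^{-1}L_j\big)\le\operatorname{tr}L_j/\mu .$$
As $C_j+L_j=C_{j-1}+M_j'$, we get $\Phi(C_j)-\Phi(C_{j-1})\ge\ln2-\operatorname{tr}L_j/\mu$. Sum over the epochs and use $0\le\Phi(C_j)\le2l\ln(1+\Lambda/\mu)$. □

### 3.3 Additive error bound

**Theorem 1:** *Suppose $\|A\|_F^2\le\Lambda$. Run Algorithm 2 with one tree, $m=\Lambda$ and $\mu=\Lambda/(ph)$. It performs $O(l\log\log d)$ iterations, and*
$$0\preceq A^TA-B^TB\preceq\frac{\Lambda}{l}I .$$

**Proof:** Every epoch except the last has squared norm at least $\mu$. So there are at most $ph+1$ epochs.

The closing row is not fed to the tree, so $\|Y_j\|_F^2<\mu$. Also $\sum_j\|Y_j\|_F^2\le\Lambda$. Thus (3) applies.

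Now $A^TA-B^TB=\sum_jL_j$, and (4) gives $\sum_j\delta_j\le\Lambda/(2l)$. By (3) and (4), the error is at most $\Lambda/(2l)+38\Lambda/p\le\Lambda/l$. □

**Interpretation:** For $n$ rows of unit length, take $\Lambda=n$. We get exactly the additive bound of FD, and the number of iterations does not grow with $n$.

### 3.4 Relative error bound

Given $0<\eta\le\Lambda$, set
$$\nu=\max\big\{ph,\ \lceil24\,l\ln(2l\Lambda/\eta)\rceil\big\}.$$
Group the epochs into *phases* of $\nu$ epochs. Phase $f=0,1,\dots$ uses a fresh tree with budget $m_f=2^f\eta$, and the threshold $\mu=m_f/\nu$. The sketch $B$ is kept from phase to phase.

**Theorem 2:** *Suppose $\|A\|_F^2\le\Lambda$. This algorithm performs at most $\nu\,(3+\log_2(\Lambda/\eta))$ iterations. For every $0\le k<l$,*
$$0\preceq A^TA-B^TB\preceq\Delta_kI,\qquad\|A-\pi_{B_k}(A)\|_F^2\le\|A-A_k\|_F^2+k\Delta_k,$$
*where $\Delta_k=\max\{\eta/l,\ \|A-A_k\|_F^2/(l-k)\}$. In particular, if $\eta\le\|A-A_k\|_F^2$, the relative error is at most $1+k/(l-k)$.*

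**Proof:** Let $L=A^TA-B^TB\succeq0$ and $\theta=\operatorname{tr}L$. In every phase $\mu\ge\eta/\nu$, so
$$2l\ln(1+\Lambda/\mu)\le2l\ln(2l\Lambda/\eta)+2l\ln(\nu/l)\le\frac{\nu}{12}+\frac{\nu}{12}.$$
The last step uses the definition of $\nu$, including $\nu/l\ge608$.

If phase $f$ is followed by another phase, all its epochs reached the threshold. Then (5) gives $\theta\ge m_f(\ln2-\frac16)\ge m_f/2$. So the last budget is at most $\max\{\eta,4\theta\}\le4\Lambda$. This bounds the number of phases as claimed.

Inequality (3) applies within each phase, and the budgets sum to at most twice the last one. With (4),
$$\|L\|\le\frac{\theta}{2l}+\frac{76\max\{\eta,4\theta\}}{608\,l}\le\frac{\max\{\eta,\theta\}}{l}.$$
If $\theta\le\eta$, this is at most $\Delta_k$.

Otherwise $l\|L\|\le\theta$. Computing the trace in the right singular basis of $A$, and using $L\preceq A^TA$, gives $\theta\le k\|L\|+\|A-A_k\|_F^2$. Again $\|L\|\le\Delta_k$.

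The projection bound follows as in [3]. Let $v_i$ and $u_i$ be the right singular vectors of $B$ and $A$. Then
$$\sum_{i\le k}\|Av_i\|^2\ge\sum_{i\le k}\|Bv_i\|^2\ge\sum_{i\le k}\|Bu_i\|^2\ge\|A_k\|_F^2-k\Delta_k .$$
Subtract both ends from $\|A\|_F^2$. □

### 3.5 Time and space complexity

By (1) and $b_i\le4^{i+1}2^{(5/4)^i}p$,
$$\sum_{i<h}d_ib_i=O(dp),\qquad\sum_{i<h}d_ib_i^2=O(dp^2).$$

Store each basis vector of $H_{i+1}$ by its at most $b_i$ coordinates in its block. The tree then takes $O(dl)$ space, and passing a row through it takes $O(dl)$ operations. The same bounds hold for $B$, $\Omega$ and $M\Omega$. Every accumulated number is a fixed quadratic form summed over the epoch, so Algorithm 2 is an iterative sketch with $O(ld)$ registers.

We charge the usual cubic cost for an eigendecomposition. Updating all blocks then costs $O(dl^2)$. So do expanding the basis of $H_h$ in $\mathbb R^d$ and steps 1, 3 and 4 of Algorithm 2. One of our iterations therefore costs the same as one GFD iteration, up to a constant.

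## 4. HOW FEW ITERATIONS ARE POSSIBLE

By scaling, take $\Lambda=1$ in this section.

### 4.1 The lower bound

**Theorem 3:** *There is an absolute constant $c>0$ with the following property. Let $d\ge2^{16}l$, let $n_0=(ld+1)d$, and let $n>T(n_0+1)$. Suppose an iterative sketch with $ld$ registers performs at most $T$ iterations on every $n\times d$ matrix with $\|A\|_F^2\le1$. Then on some such matrix its output $\widehat C$ satisfies*
$$\|A^TA-\widehat C\|\ge\frac{c}{\sqrt{Tl\ln d}} .$$

**Lemma 4 Motivation:** Fooling each epoch separately is not enough. The errors must involve a common vector $x$, and an algorithm that learned $x$ could measure it exactly in later epochs. We therefore need one reference covariance, chosen without reference to $x$, whose register values are consistent with a tilt toward a typical $x$.

**Lemma 4:** *Let $\kappa\ge1$, $d\ge2^{15}\kappa$, $\omega=\ln(d+d^2)$ and $\gamma=1/\sqrt{\kappa\omega}$. Let $\mathcal L$ be a space of symmetric $d\times d$ matrices that contains $I$ and has dimension $s\le\kappa d$.*

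*Then there is a matrix $\Sigma\succeq0$ of trace $1$ with the following property. With probability at least $1/2$ over $x\sim\mathcal N(0,I/d)$, we have $\|x\|\le2$, and there exist $X_+,X_-\succeq0$ such that*
$$X_\pm-\Sigma\perp\mathcal L,\qquad\|(X_+-X_-)x\|\ge\gamma/848 .$$

**Proof:** Let $Q_1,\dots,Q_s$ be an orthonormal basis of $\mathcal L$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal L$. Put $\Gamma=\sum_rQ_r^2$, so that $\operatorname{tr}\Gamma\le\kappa d$.

Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $2\kappa$. Its rank is at least $d/2$. Fix a unit vector $y$ in its range, and let $z=\Pi x$.

Write $u\circ v=(uv^T+vu^T)/2$. Tilting $y$ toward $z$ affects the measurements through the two matrices
$$Z_1=\mathcal P(y\circ z),\qquad Z_2=\mathcal P(zz^T-\Pi/d).$$
We dominate each of them by a matrix that does not depend on $x$.

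*Step 1: the linear term.* The matrix $Z_1=\sum_r(y^TQ_rz)Q_r$ is a Gaussian series. Let $V=\mathbb E Z_1^2$. Then
$$\operatorname{tr}V=\frac1d\sum_r\|\Pi Q_ry\|^2\le\frac{y^T\Gamma y}{d}\le\frac{2\kappa}{d}.$$
Put $\beta=\sqrt\kappa/d$ and $S_1=\beta I+V/\beta$, so that $\operatorname{tr}S_1\le3\sqrt\kappa$.

Let $\widetilde Z_1=S_1^{-1/2}Z_1S_1^{-1/2}$. Since $S_1^{-1}\preceq I/\beta$,
$$\mathbb E\widetilde Z_1^2\preceq S_1^{-1/2}(V/\beta)S_1^{-1/2}\preceq I .$$
Fact A in the Appendix gives $\mathbb E\|\widetilde Z_1\|\le\sqrt{2\omega}$.

*Step 2: the quadratic term.* Put $S_2=(\kappa I+\Gamma)/d$, so that $\operatorname{tr}S_2\le2\kappa$. Let $\widetilde Z_2=S_2^{-1/2}Z_2S_2^{-1/2}$ and $\widetilde Q_r=S_2^{-1/2}Q_rS_2^{-1/2}$. From $S_2^{-1}\preceq(d/\kappa)I$ and $\Gamma\preceq dS_2$ we get
$$\sum_r\widetilde Q_r^2\preceq(d^2/\kappa)I.\tag{6}$$

Let $z'$ be an independent copy of $z$. The vectors $u=(z+z')/\sqrt2$ and $v=(z-z')/\sqrt2$ are independent and have the law of $z$. They satisfy $zz^T-z'z'^T=2\,u\circ v$. By Jensen's inequality,
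$$\mathbb E\|\widetilde Z_2\|\le2\,\mathbb E\Big\|\sum_r\xi_r\widetilde Q_r\Big\|,\qquad\xi_r=u^TQ_rv .$$

Let $\Psi(u)$ be the $d\times s$ matrix with columns $\Pi Q_ru$. Given $u$, the vector $\xi$ is centered Gaussian, with covariance $\Psi(u)^T\Psi(u)/d\preceq(\|\Psi(u)\|^2/d)I$.

For any positive semidefinite $s\times s$ matrix $(\alpha_{rr'})$, the matrix $\sum_{r,r'}\alpha_{rr'}\widetilde Q_r\widetilde Q_{r'}$ is a sum of squares of symmetric matrices. Hence (6) gives
$$\mathbb E_v\Big(\sum_r\xi_r\widetilde Q_r\Big)^2\preceq\frac{\|\Psi(u)\|^2}{d}\sum_r\widetilde Q_r^2\preceq\frac d\kappa\|\Psi(u)\|^2I .$$
By Fact A,
$$\mathbb E_v\Big\|\sum_r\xi_r\widetilde Q_r\Big\|\le\|\Psi(u)\|\sqrt{2\omega d/\kappa}.$$

The matrix $\Psi(u)$ is itself a Gaussian series. Its coefficients are $\Psi(e_i)/\sqrt d$, where the $e_i$ form an orthonormal basis of the range of $\Pi$. We have
$$\sum_i\Psi(e_i)\Psi(e_i)^T=\sum_r\Pi Q_r\Pi Q_r\Pi\preceq\Pi\Gamma\Pi\preceq2\kappa I .$$
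Also, $\sum_i\Psi(e_i)^T\Psi(e_i)$ is the Gram matrix of the matrices $\Pi Q_r\Pi$, so it is at most $I$.

Fact A now gives $\mathbb E\|\Psi(u)\|\le\sqrt{4\kappa\omega/d}$. Altogether, $\mathbb E\|\widetilde Z_2\|\le4\sqrt2\,\omega\le6\omega$.

*Step 3: the good event.* Each of the following five conditions fails with probability at most $1/10$:
$$\|\widetilde Z_1\|\le15\sqrt\omega,\quad\|\widetilde Z_2\|\le60\omega,\quad\|Z_1\|_F^2\le\frac{20\kappa}{d},\quad\|x\|\le2,\quad\|z\|^2\ge\frac14 .$$
For the first three, use Markov's inequality. For the last two, use Chebyshev's inequality: $\|x\|^2$ has mean $1$, $\|z\|^2$ has mean at least $1/2$, and both have variance at most $2/d$. Assume from now on that all five hold.

*Step 4: the construction.* Define
$$\Sigma'=yy^T+\gamma^2\Pi/d+30\gamma\sqrt\omega\,S_1+60\gamma^2\omega\,S_2 .$$
This matrix does not depend on $x$, and $1\le\operatorname{tr}\Sigma'\le1+1+90+120=212$. Let
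$$X_\pm'=\Sigma'\pm2\gamma(y\circ z-Z_1)+\gamma^2(zz^T-\Pi/d-Z_2).$$
Both added terms are orthogonal to $\mathcal L$. Regrouping gives
$$X_\pm'=(y\pm\gamma z)(y\pm\gamma z)^T+2\gamma\big(15\sqrt\omega\,S_1\mp Z_1\big)+\gamma^2\big(60\omega S_2-Z_2\big),$$
and each summand is positive semidefinite by Step 3.

Next, $X_+'-X_-'=4\gamma(y\circ z-Z_1)$. Since $y^Tz=y^Tx$ and $z^Tx=\|z\|^2$,
$$y^T(y\circ z)x=\tfrac12\big(\|z\|^2+(y^Tx)^2\big)\ge\tfrac18,\qquad|y^TZ_1x|\le2\sqrt{20\kappa/d}\le\tfrac1{16}.$$
Thus $\|(X_+'-X_-')x\|\ge\gamma/4$. Divide $\Sigma'$ and $X_\pm'$ by $\operatorname{tr}\Sigma'$. □

**Proof of Theorem 3:** We build one reference stream, and then a family of streams that the algorithm cannot distinguish from it.

*The reference stream.* Keep a remaining budget $\rho$, initially $1/3$. Suppose the algorithm has made its choices for epoch $j$. If $t_{\max}\le n_0$, send $t_{\max}$ zero rows and set $m_j=0$.

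Otherwise, apply Lemma 4 with $\kappa=2l$ to $\mathcal L_j=\operatorname{span}(I,K,Q_1,\dots,Q_{ld})$, obtaining $\Sigma_j$. Set
$$m_j=\min\Big\{\rho,\ \frac{\mu}{2\langle K,\Sigma_j\rangle}\Big\},$$
where division by zero gives $\infty$.

For each register $r$ and each of the $d$ coordinates, the values of that coordinate in $q_{r,1},\dots,q_{r,n_0}$ form a vector in $\mathbb R^{n_0}$. There are $ld^2=n_0-d$ such vectors. Choose an $n_0\times d$ matrix $U_j$ with orthonormal columns orthogonal to all of them. Send the $n_0$ rows of $U_j(m_j\Sigma_j)^{1/2}$.

These rows have covariance $m_j\Sigma_j$. Their linear terms sum to zero in every register. They raise the counter to at most $\mu/2$, so the epoch is still open.

- If $m_j=\rho$, fill the rest of the stream with zero rows.
- If $m_j<\rho$, close the epoch with a top eigenvector $a$ of $K$, scaled so that $a^TKa=\mu$. Its squared norm is $\mu/\|K\|\le\mu/\langle K,\Sigma_j\rangle=2m_j$. Subtract $m_j$ from $\rho$ and continue.

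The total squared norm is at most $3\sum_jm_j\le1$. Until the budget is spent, each epoch uses at most $n_0+1$ rows.

The budget must be spent within $T$ epochs. If it were not, padding with zero rows would give an admissible matrix requiring more than $T$ iterations. Therefore
$$\sum_jm_j=\frac13,\qquad\sum_jm_j^2\ge\frac1{9T}.$$

*The indistinguishable streams.* Call an epoch $j$ with $m_j>0$ *good for $x$* if the conclusion of Lemma 4 holds for $\mathcal L_j$, $\Sigma_j$ and $x$. By averaging, some $x$ satisfies
$$\sum_{j\text{ good}}m_j^2\ge\frac1{18T}.$$
Fix this $x$. At least one epoch is good for it, so $\|x\|\le2$.

For a sign vector $\epsilon$, let $A(\epsilon)$ be the reference stream with $U_j(m_j\Sigma_j)^{1/2}$ replaced by $U_j(m_jX_{j,\epsilon_j})^{1/2}$ in every good epoch.

Since $X_{j,\pm}-\Sigma_j\perp\mathcal L_j$, the replacement preserves the squared norm, the quadratic terms of the registers and the counter total. The linear terms still vanish. The counter is nondecreasing, so it does not trigger earlier.

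By induction over the epochs, the algorithm is told exactly the same things on $A(\epsilon)$ as on the reference stream. It therefore returns the same $\widehat C$ for every $\epsilon$.

*The error.* For uniformly random signs,
$$\mathbb E\,\big\|\big(A(\epsilon)^TA(\epsilon)-A(-\epsilon)^TA(-\epsilon)\big)x\big\|^2=\sum_{j\text{ good}}m_j^2\,\|(X_{j,+}-X_{j,-})x\|^2\ge\frac{(\gamma/848)^2}{18T}.$$
For some $\epsilon$, the two covariances are therefore at spectral distance at least $\gamma/(1696\sqrt{18T})$. The output $\widehat C$ is at least half that far from one of them. Since $\gamma=1/\sqrt{2l\ln(d+d^2)}$, the theorem follows. □

**Interpretation:** For $d\ge Cl$ and long streams, error $O(1/l)$ with $O(ld)$ registers requires $\Omega(l/\log d)$ iterations. So the iteration count of Theorem 1 is optimal in the model up to a factor $O(\log d\,\log\log d)$. The same lower bound applies to the guarantee of Theorem 2, through its case $k=0$.

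### 4.2 The lower bound is nearly attained for every $T\le l$

**Theorem 4:** *For $1\le T\le l\le d$, there is an iterative sketch with $O(ld)$ registers that, whenever $\|A\|_F^2\le1$, performs at most $T$ iterations and has error*
$$O\Big(\sqrt{\frac{\log\log d}{Tl}}\Big).$$
*It carries $O(ld)$ input-dependent numbers between epochs. We do not bound the work or workspace of its iterations, or the cost of its fixed measurement map.*

**Proof:** Use $K=I$, $\mu=2/T$ and no row limit. There are at most $\lfloor T/2\rfloor+1\le T$ epochs. Feed the non-closing rows themselves to a tree with $m=1$ and $p=l$.

In epoch $j$, also record $M_jP_j$ (through a basis of $H_h$), $\operatorname{tr}M_j$, and $\mathcal A(M_j)$, where $\mathcal A$ is the map of Fact B.

Choose any $\widehat M_j\succeq0$ with the same trace and the same image under $\mathcal A$ as $M_j$. Then $Z_j=M_j-\widehat M_j$ satisfies $\|Z_j\|\le2C_0\operatorname{tr}M_j/\sqrt l$.

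Let $R_j=E_j+F_j/2$. At the iteration, the algorithm can compute
$$\widehat C_j=\big[M_j-(I-P_j)M_j(I-P_j)\big]+F_j\widehat M_jR_j+R_j\widehat M_jF_j,$$
because the bracket depends only on $M_jP_j$. Expanding $I-P_j=E_j+F_j$ gives
$$M_j-\widehat C_j=E_jM_jE_j+F_jZ_jR_j+R_jZ_jF_j .$$

By (2), the first terms sum to a matrix of norm at most $18/l$. For a unit vector $x$, Cauchy–Schwarz and (2) give
$$\Big|\sum_jx^TF_jZ_jR_jx\Big|\le\Big(\sum_j\|F_jx\|^2\Big)^{1/2}\Big(\sum_j\|Z_j\|^2\Big)^{1/2}\le2C_0\sqrt{\frac{h\mu}{l}} .$$
Here we used $\sum_j(\operatorname{tr}M_j)^2\le\mu$.

It remains to store the sum compactly. We have $\|\widehat C_j\|_*\le4\operatorname{tr}M_j$. Feed square roots of the positive parts of the $\widehat C_j$, together with the closing rows, into one $l$-row FD sketch. Feed square roots of the negative parts into another. Output the difference of the two covariances.

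By the additive bound of FD, this adds error at most $4/l$. The total is $O(1/l+\sqrt{h/(Tl)})$, and $T\le l$ gives the claim. □

## 5. DISCUSSION

The saving is in iterations. The total arithmetic is $O(ndl)$ plus $O(dl^2)$ per iteration, so we do not lower the order of the running time of GFD. What changes is that nearly all the work on a long stream becomes accumulation against fixed matrices. Our constants are large, and we have not run experiments.

Theorem 3 concerns covariance error in the model of Section 2.2. It does not cover randomized algorithms, arbitrary nonlinear updates after each row, or stopping rules other than the counter and the row limit.

Two questions remain open. One is whether the logarithmic factors in $d$ can be removed. The other is whether the dependence on $\Lambda/\eta$ in Theorem 2 is necessary.

## 6. CONCLUSIONS

For deterministic iterative sketches with $O(ld)$ registers and a known norm bound, the $O(n/l)$ iterations of GFD can be reduced to $O(l\log\log d)$ while keeping the additive bound of FD. A known positive lower bound on the optimal rank-$k$ error yields the relative bound at the cost of logarithmic factors.

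In this model, for $d\ge Cl$ and long streams, $\Omega(l/\log d)$ iterations are necessary for that additive accuracy. With $T\le l$ iterations, the optimal covariance error is $\Lambda/\sqrt{Tl}$ up to logarithmic factors in $d$.

## APPENDIX: TWO CITED FACTS

**Fact A** (Gaussian series; [15, Theorem 4.1.1]). Let $B_i$ be finitely many fixed real $d_1\times d_2$ matrices, and let $\zeta_i$ be independent standard Gaussians. Then
$$\mathbb E\Big\|\sum_i\zeta_iB_i\Big\|\le\sqrt{2v\ln(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum_iB_iB_i^T\Big\|,\ \Big\|\sum_iB_i^TB_i\Big\|\Big\}.$$

**Fact B** (Carl and Defant [7]; see equation (1) of [8] with $p=1$). There is an absolute constant $C_0$ with the following property. For all $1\le l\le d$, there is a linear map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^{ld}$ such that $\|X\|_F\le C_0\|X\|_*/\sqrt l$ whenever $\mathcal A(X)=0$.
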